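# The rate functions of quantum state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate function $I(\rho,\sigma)$ of an estimation scheme describes how fast the probability of the estimate $\sigma$ decays when $N$ copies of the $d$-level state $\rho$ are measured. Keyl constructed one covariant scheme and computed its rate function. We determine all lower semicontinuous rate functions of covariant schemes. A unitarily invariant, lower semicontinuous function $I\ge 0$ which vanishes exactly on the diagonal occurs if and only if $\ln\operatorname{tr}gg^*-I(gg^*/\operatorname{tr}gg^*,\sigma)$ is plurisubharmonic in the matrix $g$ for every $\sigma$. Without covariance, the same condition characterizes pointwise limits of rate functions, and also the rate functions of schemes which may fail with vanishing probability. As applications we disprove the last open one of Keyl's three conjectures on optimal rate functions, and we improve the relative entropy bound by a remainder term with optimal constant.

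## 1 Introduction

Suppose that $N$ quantum systems are prepared in the same unknown state $\rho$, and that a joint measurement returns an estimate of it. For a good sequence of measurements, the probability of an estimate near $\sigma\neq\rho$ behaves like $e^{-NI(\rho,\sigma)}$. In classical statistics on a finite alphabet there is a largest such rate function, the relative entropy, and the empirical distribution attains it [2]. In the quantum case the relative entropy $S$ is still an upper bound, but it is not itself a rate function [1]. This raises the question which functions are.

Earlier results fall into three groups.

1. Rate functions have been computed for particular schemes, first for pure states [4] and for the spectrum [3]. The main theorem of Keyl [1] treats the full density matrix. It gives a covariant scheme with an explicit rate function $\hat I$. Generalizations to moment maps are in [6, 7], and several other families of covariant schemes are analyzed in [9]. The function $\hat I$ also appears in hypothesis testing [10, 11].
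2. The behavior near $\sigma=\rho$ and its relation to quantum Fisher information are studied in [5], including estimators which are tuned to one input state.
3. Keyl conjectured that the pointwise supremum of all rate functions is $S$, that the supremum over covariant schemes is $\hat I$, and that the supremum of the lower semicontinuous rate functions is also $\hat I$. Grootveld, Maloney, Pollack and Wu [8] proved the first two statements and list the third as open. Their paper is the closest predecessor of the present one.

These results concern either individual schemes or upper envelopes. Our purpose is to describe the whole set of rate functions. We show that rate functions satisfy a single-copy condition from complex analysis, and conversely we construct a scheme from any function which satisfies it. For covariant schemes with lower semicontinuous rate function this gives an exact classification, in which Keyl's theorem is the case $I=\hat I$ and the covariant bound of [8] identifies the largest element. For general schemes the classification is exact after taking pointwise limits, or after allowing a vanishing probability of failure. We show that some such relaxation is necessary.

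Section 2 contains the definitions and Section 3 the results. The schemes are constructed in Section 4, and the converse statements are proved in Section 5. Borrowed techniques are credited where they are used.

## 2 Basic definitions

We mostly use the terminology of [1]. The standard facts we need about plurisubharmonic (psh) functions and large deviations are stated in Appendix A.

### 2.1 State estimation

Let $\mathcal H=\mathbb C^d$ with $d\ge2$, and let $\mathcal S$ be its set of density operators. We write $\Delta_r(\sigma)$ for the closed trace norm ball in $\mathcal S$ with center $\sigma$ and radius $r$. The eigenvalues of a positive matrix $A$ are $s_1(A)\ge\dots\ge s_d(A)$. Complex powers of positive matrices are taken on the support and vanish on the kernel, and $0\ln0=0$.

**Definition 2.1.** An *estimation scheme* is a sequence of positive operator valued measures $E_N$ on the Borel sets of $\mathcal S$, acting on $\mathcal H^{\otimes N}$, with $E_N(\mathcal S)=\mathbb 1$. For an *incomplete scheme* we require only $E_N(\mathcal S)\le\mathbb 1$ and $\|\mathbb 1-E_N(\mathcal S)\|\to0$. In both cases we put
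$$\mu_{N,\rho}(\Delta)=\operatorname{tr}\bigl(\rho^{\otimes N}E_N(\Delta)\bigr).$$
A scheme is *covariant* if $E_N(U\Delta U^*)=U^{\otimes N}E_N(\Delta)U^{\otimes N*}$ for all $U\in\mathrm U(d)$. It is *permutation invariant* if all $E_N(\Delta)$ commute with the permutations of the tensor factors.

An incomplete scheme may fail to return an estimate, with a probability that tends to zero uniformly in the input. Inconclusive outcomes of this kind have been studied for hypothesis testing in [20].

### 2.2 Large deviations

**Definition 2.2.** A possibly incomplete scheme has the *rate function* $I:\mathcal S\times\mathcal S\to[0,\infty]$ if, for every $\rho$, the function $I(\rho,\cdot)$ is lower semicontinuous, vanishes exactly at $\rho$, and satisfies
$$\limsup_{N}\frac1N\ln\mu_{N,\rho}(C)\le-\inf_{\sigma\in C}I(\rho,\sigma),\qquad
\liminf_{N}\frac1N\ln\mu_{N,\rho}(O)\ge-\inf_{\sigma\in O}I(\rho,\sigma)$$
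for all closed sets $C$ and open sets $O$. These two bounds are the *large deviation principle* (LDP).

Let $\mathcal E$ be the set of rate functions of estimation schemes (incomplete ones are not counted). Let $\mathcal E^c$ consist of those which come from covariant schemes, and $\mathcal E^0$ of those which are jointly lower semicontinuous. The pointwise suprema of the three sets are $\mathcal I$, $\mathcal I^c$ and $\mathcal I^0$.

Joint lower semicontinuity is automatic at invertible input states, because $\rho\le c\rho'$ implies $I(\rho,\sigma)\ge I(\rho',\sigma)-\ln c$. It is therefore a condition on the boundary of $\mathcal S$ only.

As in [1], the true state is always the first argument. Thus the relative entropy is
$$S(\rho,\sigma)=\operatorname{tr}\sigma(\ln\sigma-\ln\rho),$$
with the value $\infty$ unless $\operatorname{supp}\sigma\subset\operatorname{supp}\rho$. Every $I\in\mathcal E$ satisfies $I\le S$ [1, Theorem 3.3]. We will use the following result.

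**Theorem 2.3** (Keyl [1, Theorem 3.2]). *There is a covariant, permutation invariant estimation scheme $(\hat E_N)$ with rate function*
$$\hat I\bigl(\rho,U\operatorname{diag}(x)U^*\bigr)=\sum_{k=1}^d\Bigl(x_k\ln x_k-(x_k-x_{k+1})\ln\operatorname{pm}_k(U^*\rho U)\Bigr).\tag{1}$$
*Here $x_1\ge\dots\ge x_d\ge x_{d+1}=0$, and $\operatorname{pm}_k$ is the determinant of the upper left $k\times k$ block.*

### 2.3 Potentials

Let $\mathcal M$ be the Hilbert space of complex $d\times d$ matrices, with $\langle g,h\rangle=\operatorname{tr}g^*h$ and norm $|g|$. A nonzero $g\in\mathcal M$ is an unnormalized purification of the state $[g]=gg^*/|g|^2$.

**Definition 2.4.** The *potential* of a function $J:\mathcal S\to[0,\infty]$ is
$$u(g)=\ln|g|^2-J([g]),\qquad u(0)=-\infty.$$
We call $J$ a *profile* if its potential is psh on $\mathcal M$. The class $\mathcal P$ consists of all $I:\mathcal S\times\mathcal S\to[0,\infty]$ such that

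1. $I$ is jointly lower semicontinuous,
2. $I(\rho,\sigma)=0$ if and only if $\rho=\sigma$,
3. $I(\cdot,\sigma)$ is a profile for every $\sigma$.

A function $I$ is *invariant* if $I(U\rho U^*,U\sigma U^*)=I(\rho,\sigma)$ for all $U\in \mathrm U(d)$.

For example, $\hat I\in\mathcal P$. It is lower semicontinuous because $(a,b)\mapsto-a\ln b$ is, and because $(x,U)$ in (1) ranges over a compact set. Its potentials are psh because, by the Cauchy–Binet formula, $\operatorname{pm}_k(U^*gg^*U)$ is a sum of squared moduli of polynomials in $g$.

## 3 Summary of main results

### 3.1 Covariant schemes

Our main result extends Theorem 2.3 from one function to all lower semicontinuous functions which can occur.

**Theorem 3.1.** *We have*
$$\mathcal E^c\cap\mathcal E^0=\{I\in\mathcal P\mid I\text{ is invariant}\}.$$
*Every element of this set is the rate function of a covariant and permutation invariant estimation scheme.*

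In particular $\mathcal E^c\cap\mathcal E^0$ is convex, and membership can be checked without looking at measurements. We give two examples.

First, let $d\psi$ be the uniform probability measure on the unit vectors of $\mathcal H$, and let
$$I(\rho,\sigma)=d\int\langle\psi,\sigma\psi\rangle\ln\frac{\langle\psi,\sigma\psi\rangle}{\langle\psi,\rho\psi\rangle}\,d\psi.$$
Up to constants, its potentials are averages of the psh functions $\ln\|\psi^*g\|^2$. Hence $I$ is the exact rate function of a covariant scheme.

Second, let $\phi\geq 0$ be any smooth invariant function which vanishes exactly on the diagonal, such as $\operatorname{tr}(\rho-\sigma)^2$. Then $c\phi\in\mathcal E^c$ for all small $c>0$. Indeed, the complex Hessian of $\ln|g|^2$ is the Fubini–Study metric, which is positive definite on the compact projective space of $\mathcal M$.

### 3.2 General schemes

**Theorem 3.2.** *Let $I:\mathcal S\times\mathcal S\to[0,\infty]$ be jointly lower semicontinuous and vanish exactly on the diagonal. The following are equivalent.*

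*(a) $I\in\mathcal P$.*

*(b) $I$ is the rate function of an incomplete scheme.*

*(c) $I$ is the pointwise limit of a sequence in $\mathcal E^0$.*

*In (b) one can achieve $\|\mathbb 1-E_N(\mathcal S)\|\le e^{-b_N}$ for large $N$, where $b_N\to\infty$ is any given sequence with $b_N/N\to0$. The resulting inclusion $\mathcal E^0\subset\mathcal P$ is proper.*

Thus condition 3 of Definition 2.4 accounts for every closed constraint on finitely many values of a function in $\mathcal E^0$. We do not determine which non-invariant elements of $\mathcal P$ belong to $\mathcal E^0$ itself.

### 3.3 Optimal rate functions

The schemes of [8, Theorem 1.1] approach $S(\rho_0,\sigma_0)$ at one given pair of states. We can do this for all estimates at once, and within $\mathcal E^0$.

**Theorem 3.3.** *Let $\rho_0\in\mathcal S$, and let $f:\mathcal S\to\mathbb R$ be continuous with $f(\sigma)<S(\rho_0,\sigma)$ for all $\sigma$. Then there is an $I\in\mathcal E^0$ with $I(\rho_0,\sigma)\ge f(\sigma)$ for all $\sigma$. In particular $\mathcal I^0=S$.*

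For invertible $\rho_0$ we may take $f=S(\rho_0,\cdot)-\epsilon$. Since $\hat I\ne S$, the conjecture $\mathcal I^0=\hat I$ from [1, Section 3.3], restated in [8, Section 1.3], is false. Together with [8] we obtain
$$\hat I=\mathcal I^c\ \le\ \mathcal I^0=\mathcal I=S.$$

Although the bound $I\le S$ is sharp in this sense, approaching it has a price.

**Theorem 3.4.** *Let $I$ be the rate function of a possibly incomplete scheme. Joint semicontinuity is not assumed. If $S(\rho,\sigma)<\infty$, then*
$$I(\rho,\sigma)+\frac\pi2\int_{-\infty}^{\infty}\frac{I(\rho^{it}\sigma\rho^{-it},\sigma)}{\sinh^2(\pi t)}\,dt\ \le\ S(\rho,\sigma).\tag{2}$$
*The constant $\pi/2$ cannot be increased. Moreover, a finite value $S(\rho,\sigma)$ is attained by some $I\in\mathcal E$ if and only if $\rho$ and $\sigma$ commute.*

So a scheme which is nearly optimal at $(\rho,\sigma)$ has a small average rate for the estimate $\sigma$ on the inputs $\rho^{it}\sigma\rho^{-it}$.

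## 4 Schemes with prescribed rate function

The coherent vectors $w^{\otimes N}$, $w\in\mathcal M$, resolve the identity on the symmetric subspace of $\mathcal M^{\otimes N}$. We will change each of them by an exponentially small amount, so that its overlaps with all other coherent vectors are bounded in terms of a given profile. The changed vectors still resolve the identity up to an exponentially small error. This gives incomplete schemes, which are completed in Subsections 4.4 and 4.5.

### 4.1 Homogeneous polynomials

Let $\mathcal A_N$ be the symmetric subspace of $\mathcal M^{\otimes N}$. As a set of operators on $\mathcal H^{\otimes N}$, it is the $*$-algebra of permutation invariant operators, and it is spanned by the $U^{\otimes N}$ with $U\in\mathrm U(d)$. Its dimension $D_N$ grows polynomially. By Schur's lemma,
$$D_N\int|w^{\otimes N}\rangle\langle w^{\otimes N}|\,dw=\mathbb 1_{\mathcal A_N},\tag{3}$$
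where $dw$ is the uniform probability measure on the unit sphere of $\mathcal M$.

Each homogeneous polynomial $Q$ of degree $N$ on $\mathcal M$ has the form $Q(g)=\langle\Psi_Q,g^{\otimes N}\rangle$ with a unique $\Psi_Q\in\mathcal A_N$. Equation (3) gives
$$\|\Psi_Q\|^2\le D_N\max_{|g|=1}|Q(g)|^2.\tag{4}$$

The first lemma turns measurements on purifications into measurements on $\rho^{\otimes N}$. It is the dual form of the random purification channel of Tang, Wright and Zhandry [12], which was applied to tomography in [13]. See [14] for other derivations.

**Lemma 4.1.** *There is a unital positive linear map $\Lambda_N:\mathcal B(\mathcal A_N)\to\mathcal A_N$ with*
$$\operatorname{tr}\bigl(\rho^{\otimes N}\Lambda_N(B)\bigr)=\int_{\mathrm U(d)}\bigl\langle(\sqrt\rho\,U)^{\otimes N},B(\sqrt\rho\,U)^{\otimes N}\bigr\rangle\,dU.$$

**Proof.** Let $R_U$ be right multiplication by $U^{\otimes N}$, which is unitary on $\mathcal A_N$. The average $\bar B=\int R_U^*BR_U\,dU$ commutes with all $R_U$. Since the $U^{\otimes N}$ span $\mathcal A_N$, it is left multiplication by $\Lambda_N(B):=\bar B(\mathbb 1)$. Left multiplication is a faithful $*$-representation of $\mathcal A_N$, so $\Lambda_N$ is positive and unital. Both sides of the stated formula equal $\langle\sqrt\rho^{\,\otimes N},\bar B\sqrt\rho^{\,\otimes N}\rangle$. $\square$

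The second lemma is a form of Siciak's approximation of homogeneous psh functions [15].

**Lemma 4.2.** *Let $u$ be the potential of a finite continuous profile $J$, and let $\eta>0$. There is an $m$ such that, for all large $N$, there are homogeneous polynomials $Q_1,\dots,Q_m$ of degree $N$ with*
$$e^{N(u-\eta)}\le\max_l|Q_l|^2\le e^{Nu}\quad\text{on }\mathcal M.$$

**Proof.** The set $K=\{u\le0\}$ is compact, contains the unit ball, and is invariant under multiplication by phases. It is polynomially convex by Theorem A.1. Fix a unit vector $w$, and let $g_0$ be its positive multiple with $u(g_0)=\eta/2$.

We claim that some homogeneous polynomial $q$ satisfies $|q(g_0)|>\max_K|q|$. Suppose not, and choose $0<\theta<1$ with $\theta g_0\notin K$. By Cauchy's estimate, the homogeneous parts of any polynomial $p$ are bounded on $K$ by $\max_K|p|$. Hence $|p(\theta g_0)|\le(1-\theta)^{-1}\max_K|p|$. Applying this to the powers of $p$ removes the constant, in contradiction to polynomial convexity.

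Let $k\ge1$ be the degree of $q$, and normalize $\max_K|q|=1$. By homogeneity, $|q|^2\le e^{ku}$ everywhere and $|q(w)|^2>e^{k(u(w)-\eta/2)}$. The last inequality remains true on a neighborhood $O_w$ of $w$ in the unit sphere, on which we may also assume $|\langle w,\cdot\rangle|>1/2$.

Write $N=ak+b$ with $0\le b<k$, and put $Q=q^a\langle w,\cdot\rangle^b$. On the unit sphere we have $-\max J\le u\le0$, and therefore
$$|Q|^2\le e^{k\max J}e^{Nu}\ \text{ on the sphere},\qquad|Q|^2\ge4^{-k}e^{N(u-\eta/2)}\ \text{ on }O_w.$$
Cover the sphere by finitely many $O_w$, and divide each corresponding $Q$ by $e^{k\max J/2}$. For large $N$ this gives the claim on the sphere, and by homogeneity on $\mathcal M$. $\square$

The third lemma moves a polynomial close to a coherent vector at little cost in its pointwise bounds. It uses the small-error polynomial approximation of the OR function [16, 17]. Beigi and Tomamichel [18] have used such polynomials, as approximations of a product projection, to amplify small success probabilities in channel coding.

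**Lemma 4.3.** *For each $0<\kappa<1$ there is a $\delta_0>0$ such that the following holds for all large $N$. If $|w|=1$ and $Q$ is homogeneous of degree $N$ with $Q(w)=1$, then there is a homogeneous polynomial $R$ of degree $N$ with*
$$\|\Psi_R-w^{\otimes N}\|\le e^{-\delta_0N}\|\Psi_Q\|,\qquad|R(g)|\le e^{\kappa N}\max_{|h-g|\le\kappa}|Q(h)|\quad\text{for }|g|=1.$$
*The polynomial $R$ depends continuously on $(w,Q)$.*

**Proof.** Choose $0<\gamma<1$ with $\gamma\ln(2/\kappa)<\kappa$. Then choose $0<\alpha<\gamma/2$ so small that
$$2\delta_0:=\gamma\sqrt\alpha-\alpha\ln(e/\alpha)>0.$$
Put $n=\lceil\alpha N\rceil$ and $n'=\lfloor\gamma N/2\rfloor$. With the Chebyshev polynomial $T_{n'}$, define
$$P(y)=\prod_{l=1}^n\Bigl(1-\frac yl\Bigr)\;\frac{T_{n'}\bigl(\frac{N+n-2y}{N-n}\bigr)}{T_{n'}\bigl(\frac{N+n}{N-n}\bigr)}.$$
Then $P(0)=1$ and $P(1)=\dots=P(n)=0$. At an integer $n<j\le N$, the product has modulus $\binom{j-1}{n}\le(eN/n)^n$ and the numerator has modulus at most $1$. The denominator is at least
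$$\frac12\Bigl(\frac{1+\sqrt{n/N}}{1-\sqrt{n/N}}\Bigr)^{n'}\ge\frac12e^{2n'\sqrt\alpha}.$$
For large $N$ we therefore have $\deg P\le\gamma N$ and $|P(j)|\le e^{-\delta_0N}$ for $j=1,\dots,N$.

Let $g^\perp=g-\langle w,g\rangle w$, and let $Q_j$ be the part of $Q$ which has degree $j$ in $g^\perp$. Thus
$$Q(g+tg^\perp)=\sum_{j=0}^N(1+t)^jQ_j(g).\tag{5}$$
The vectors $\Psi_{Q_j}$ are mutually orthogonal, and $\Psi_{Q_0}=w^{\otimes N}$ because $Q(w)=1$. Hence $R=\sum_jP(j)Q_j$ satisfies the first estimate.

For the second, use Newton's expansion
$$P(y)=\sum_{l\le\gamma N}a_l\binom yl,\qquad a_l=\sum_{j=0}^l(-1)^{l-j}\binom ljP(j),\qquad|a_l|\le2^l.$$
The sum $\sum_j\binom jlQ_j(g)$ is the coefficient of $t^l$ in (5). Cauchy's estimate on the circle $|t|=\kappa$ gives
$$|R(g)|\le\sum_{l\le\gamma N}(2/\kappa)^l\max_{|t|=\kappa}|Q(g+tg^\perp)|.$$
We have $|g^\perp|\le1$, and $(N+1)(2/\kappa)^{\gamma N}\le e^{\kappa N}$ for large $N$. This proves the lemma. $\square$

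### 4.2 Finitely many outcomes

**Proposition 4.4.** *Let $J_1,\dots,J_m$ be finite continuous profiles with $\min_iJ_i(\rho)=0$ for every $\rho$, and let $\epsilon>0$. There is a $\delta>0$ such that, for all large $N$, there are positive operators $A_1,\dots,A_m\in\mathcal A_N$ with*
$$(1-e^{-\delta N})\mathbb 1\le\sum_iA_i\le\mathbb 1,\qquad\Bigl|\frac1N\ln\operatorname{tr}(\rho^{\otimes N}A_i)+J_i(\rho)\Bigr|\le\epsilon\quad\text{for all }\rho,i.$$

**Proof.** Let $u_i$ be the potential of $J_i$. By uniform continuity there is a $0<\kappa<\min\{1,\epsilon/8\}$ such that $u_i(h)\le u_i(g)+\epsilon/4$ whenever $|g|=1$ and $|h-g|\le\kappa$. Take $\delta_0$ from Lemma 4.3 and put $\eta=\min\{\delta_0,\epsilon/4\}$. Lemma 4.2, applied to $u_i$ and $\eta$, provides polynomials $Q_{i,l}$. Their total number $m'$ does not depend on $N$.

For a unit vector $w$, let $i=i(w)$ be the first index with $u_i(w)=0$, and let $l$ be the first index with $|Q_{i,l}(w)|^2\ge e^{-\eta N}$. The polynomial $Q=Q_{i,l}/Q_{i,l}(w)$ satisfies $|Q|^2\le e^{N(u_i+\eta)}$. Since $u_i\le0$ on the unit sphere, (4) gives $\|\Psi_Q\|^2\le D_Ne^{\eta N}$. Lemma 4.3 now yields a vector $\Phi_w=\Psi_R$, measurable in $w$, with
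$$\|\Phi_w-w^{\otimes N}\|\le D_N^{1/2}e^{-\delta_0N/2},\qquad|\langle\Phi_w,g^{\otimes N}\rangle|^2\le e^{N(u_{i(w)}(g)+3\epsilon/4)}\quad(|g|=1).\tag{6}$$

Define positive operators on $\mathcal A_N$ by
$$B_i=D_N\int_{\{w\,\mid\, i(w)=i\}}|\Phi_w\rangle\langle\Phi_w|\,dw+e^{-\eta N}\sum_l|\Psi_{Q_{i,l}}\rangle\langle\Psi_{Q_{i,l}}|.$$
Put $\delta=\eta/4$. For large $N$, Equations (3), (4) and (6) imply
$$\Bigl\|\sum_iB_i-\mathbb 1\Bigr\|\le3D_N^{3/2}e^{-\delta_0N/2}+m'D_Ne^{-\eta N}\le\tfrac12e^{-\delta N}.$$
For $|g|=1$ we also have
$$e^{N(u_i(g)-\epsilon/2)}\le\langle g^{\otimes N},B_ig^{\otimes N}\rangle\le(D_N+m')\,e^{N(u_i(g)+3\epsilon/4)},$$
where the lower bound comes from the second term of $B_i$. Finally, $u_i(\sqrt\rho\,U)=-J_i(\rho)$ for all unitary $U$. By Lemma 4.1, the operators $A_i=\Lambda_N(B_i)/(1+\frac12e^{-\delta N})$ have the stated properties for large $N$. $\square$

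### 4.3 Incomplete schemes

Fix $I\in\mathcal P$. A *minorant* of $I$ is a continuous function $F:\mathcal S\times\mathcal S\to\mathbb R$ with $F<I$ everywhere. Since $I$ is lower semicontinuous on a compact space, the following facts hold.

- If $F$ is a minorant, so is $F+c$ for some $c>0$.
- There is a sequence of minorants $F_j$ which increases pointwise to $I$.
- If a continuous function is strictly smaller than $I$ on a closed set, then it is smaller than $F_j$ on this set for large $j$.

**Lemma 4.5.** *Let $F$ be a minorant of $I$. For all sufficiently small $r>0$ and every $\sigma\in\mathcal S$, there is a finite continuous profile $J$ with*
$$F(\rho,\sigma)\le J(\rho)\le I(\rho,\omega)\qquad\text{for all }\rho\in\mathcal S,\ \omega\in\Delta_r(\sigma).$$

**Proof.** Let $r<1/2$. Let $u_\omega$ be the potential of $I(\cdot,\omega)$, and put $v=\max_{\omega\in\Delta_r(\sigma)}u_\omega$. This function is psh by (A2), and $v(\sqrt\sigma)=0$. By (A3),
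$$M(g,s)=\max_{|h|\le1}v(g+sh)$$
is finite for $s>0$. The function $\zeta\mapsto M(g,|\zeta|)=\max_{|h|\le 1}v(g+\zeta h)$ is subharmonic by (A2). So $M$ is convex in $\ln s$, and hence continuous in $s$. The inequalities $M(g,s-|h|)\le M(g+h,s)\le M(g,s+|h|)$ show that $M$ is jointly continuous for $s>0$.

Define
$$u(g)=\max_{\|T\|\le r}v(g+Tg)-2\ln(1+r)=M(g,r|g|)-2\ln(1+r),$$
where $T$ ranges over linear operators on $\mathcal M$. The first expression shows that $u$ is psh and that $u(cg)=u(g)+\ln|c|^2$. With $T=r\mathbb 1$ it also gives $u\ge v$. The second expression shows that $u$ is finite and continuous off the origin, that $u(g)\le\ln|g|^2$, and that $u(gU)=u(g)$ for unitary $U$.

By the polar decomposition, $u$ is therefore the potential of the finite continuous profile $J(\rho)=-u(\sqrt\rho)$. The upper bound on $J$ is the inequality $u\ge v$. Furthermore,
$$J(\rho)\ge\min\bigl\{I([h],\omega)\ \big|\ |h-\sqrt\rho|\le r,\ \omega\in\Delta_r(\sigma)\bigr\}.$$
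Since $I\ge F+c$ with $c>0$ and $F$ is uniformly continuous, the right hand side is at least $F(\rho,\sigma)$ for small $r$, uniformly in $\rho$ and $\sigma$. $\square$

**Proposition 4.6.** *Let $I\in\mathcal P$, and let $b_N\to\infty$ with $b_N/N\to0$. There is a permutation invariant incomplete scheme with $\|\mathbb 1-E_N(\mathcal S)\|\le e^{-b_N}$ for large $N$, which has the following property. For every minorant $F$ and every $\epsilon>0$ there is an $N_0$ such that*
$$\mu_{N,\rho}(\Delta)\le\exp\Bigl(-N\inf_{\omega\in\Delta}F(\rho,\omega)\Bigr),\tag{7}$$
$$\mu_{N,\rho}(\Delta_\epsilon(\sigma))>\exp\bigl(-N(I(\rho,\sigma)+\epsilon)\bigr)\tag{8}$$
*for all $N\ge N_0$, all $\rho,\sigma$ and all Borel sets $\Delta$. Every incomplete scheme with this property has the rate function $I$.*

**Proof.** For each $j$, choose $r\le1/j$ so that Lemma 4.5 applies to $F_j$. Cover $\mathcal S$ by balls $\Delta_r(\sigma_i)$, $i=1,\dots,m_j$, and let $J_i$ be the corresponding profiles. For $\rho\in\Delta_r(\sigma_i)$ we have $J_i(\rho)\le I(\rho,\rho)=0$. So Proposition 4.4 applies with $\epsilon=1/j$. It gives a constant $\delta_j>0$ and operators $A_i$.

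Choose $N_1<N_2<\cdots$ such that, for $N\ge N_j$, these operators exist, $\delta_jN\ge b_N$, and $m_j\le e^{N/j}$. For $N_j\le N<N_{j+1}$ put
$$E_N(\Delta)=\sum_{i:\,\sigma_i\in\Delta}A_i,$$
and put $E_N=0$ for $N<N_1$. Then
$$\mu_{N,\rho}(\Delta)\le\exp\Bigl(-N\inf_{\omega\in\Delta}\bigl(F_j(\rho,\omega)-2/j\bigr)\Bigr).$$
This implies (7), because $F_j-2/j\ge F$ for large $j$. Each $\sigma$ lies in some $\Delta_r(\sigma_i)$, and for this $i$ the number $J_i(\rho)$ is finite and at most $I(\rho,\sigma)$. This gives (8) as soon as $1/j<\epsilon$.

The large deviation lower bound follows from (8). The upper bound follows from (7), since $\inf_CF_j(\rho,\cdot)$ increases to $\inf_CI(\rho,\cdot)$ for closed $C$. $\square$

### 4.4 Averaging

For invariant $I$ we will supply the missing part of the measurement from Keyl's scheme. For this we need $I\le\hat I$. For rate functions of covariant schemes this inequality is [8, Theorem 1.2]. We do not yet know that $I$ is one, so we derive it from plurisubharmonicity.

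**Lemma 4.7.** *Every invariant $I\in\mathcal P$ satisfies $I\le\hat I$.*

**Proof.** We may assume $\sigma=\operatorname{diag}(x)$ with decreasing $x$. The potential $u$ of $I(\cdot,\sigma)$ satisfies $u(TgU)=u(g)$ for unitary $U$ and diagonal unitary $T$.

Let $\rho$ be invertible. Write $\rho=LL^*$, where $L$ is lower triangular with positive diagonal part $D$. Then $\operatorname{pm}_k(\rho)=\prod_{j\le k}L_{jj}^2$. Let $\Pi$ be the support projection of $\sigma$, and put $T_\zeta=\operatorname{diag}(\zeta,\zeta^2,\dots,\zeta^d)$. The map
$$\zeta\mapsto T_\zeta LT_\zeta^{-1}\bigl(\Pi+\zeta(\mathbb 1-\Pi)\bigr)$$
is polynomial and has the value $D\Pi$ at $0$. On the image of the unit circle, $u$ equals $u(L)=-I(\rho,\sigma)$. Hence $u(D\Pi)\le-I(\rho,\sigma)$.

Now put $g(z)=D^{2z}\sigma^{1/2-z}$. The subharmonic function $u\circ g$ vanishes at $0$ and depends only on $t=\operatorname{Re}z$, so it is convex in $t$. It lies below the smooth function $\ln|g(t)|^2$ and touches it at $t=0$. Therefore it lies above the tangent of that function at $0$. At $t=1/2$ this reads
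$$u(D\Pi)\ge\sum_jx_j\bigl(\ln L_{jj}^2-\ln x_j\bigr)=-\hat I(\rho,\sigma).$$
This proves the claim for invertible $\rho$. It extends to all $\rho$, because $I$ is lower semicontinuous and $\hat I(\cdot,\sigma)$ is continuous with values in $[0,\infty]$. $\square$

**Proposition 4.8.** *Every invariant $I\in\mathcal P$ is the rate function of a covariant, permutation invariant estimation scheme.*

**Proof.** Take $E_N$ from Proposition 4.6 and form the covariant average
$$\bar E_N(\Delta)=\int U^{\otimes N}E_N(U^*\Delta U)U^{\otimes N*}\,dU.$$
Its outcome distribution is $\int\mu_{N,U^*\rho U}(U^*\Delta U)\,dU$. The bound (8) is uniform and $I$ is invariant, so (8) holds for $\bar E_N$. The same is true of (7), because each minorant $F$ lies below the invariant minorant $\max_UF(U\rho U^*,U\sigma U^*)$. Thus $(\bar E_N)$ has the rate function $I$.

The operator $C_N=\mathbb 1-\bar E_N(\mathcal S)$ belongs to $\mathcal A_N$ and commutes with all $U^{\otimes N}$. So it is central in $\mathcal A_N$, and it commutes with every $\hat E_N(\Delta)$. Since $0\le C_N\le\mathbb 1$, the formula
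$$E_N'(\Delta)=\bar E_N(\Delta)+C_N\hat E_N(\Delta)$$
defines a normalized, covariant and permutation invariant scheme with
$$\bar E_N\le E_N'\le\bar E_N+\hat E_N.$$
The first inequality gives the large deviation lower bound with $I$. The second gives the upper bound with $\min\{I,\hat I\}$, which equals $I$ by Lemma 4.7. $\square$

### 4.5 Beyond covariance

Without symmetry we proceed in two steps. A small fraction of the systems is used for an estimate, and the others are used to verify it by repeated block tests. If the verification fails, a fixed state is returned. This design is the one used for [8, Theorem 1.1]. Here the block test depends on the estimate and is supplied by Proposition 4.6.

**Proposition 4.9.** *Let $F$ be a minorant of $I\in\mathcal P$, let $\epsilon>0$, and let $\tau\in\mathcal S$. There is an $I'\in\mathcal E^0$ with*
$$F(\rho,\sigma)\le I'(\rho,\sigma)\le I(\rho,\sigma)+\epsilon\qquad\text{for all }\rho\text{ and all }\sigma\ne\tau.$$

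**Proof.** *The block tests.* Choose $0<\eta\le\epsilon/2$ such that $F+3\eta$ is a minorant. Choose $0<r\le\eta$ such that $|F(\rho,\sigma)-F(\rho,\omega)|\le\eta$ whenever $\|\sigma-\omega\|_1\le2r$. Choose $0<\lambda<\min\{\eta,1\}$ with $2\lambda\max|F+2\eta|\le\eta$, and put $\theta=1-\lambda$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,r]$ and to $0$ on $[2r,\infty)$. With the scheme from Proposition 4.6, define
$$A_\sigma=\int\chi(\|\omega-\sigma\|_1)\,E_k(d\omega),\qquad a(\rho,\sigma)=\operatorname{tr}(\rho^{\otimes k}A_\sigma).$$
Then $0\le A_\sigma\le\mathbb 1$, and $A_\sigma$ and $a$ are continuous. For large $k$, (7) and (8) show that $a>0$ and
$$F+2\eta\le-\frac1k\ln a\le I+\eta.\tag{9}$$

Some minorant is bounded below by a positive constant on the compact set $\{\|\rho-\sigma\|_1\ge r\}$. Applying (7) to it shows that $a(\sigma,\sigma)\to1$ uniformly as $k\to\infty$. We fix $k$ so large that (9) holds, $a(\sigma,\sigma)>\theta$ for all $\sigma$, and $(\ln2)/k\le\eta$.

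*The scheme.* Measure $\hat E_{N'}$ on $N'=\lceil\lambda N\rceil$ systems. With probability $e^{-N'}$, replace the result by a sample from a fixed probability measure with support $\mathcal S$. By Theorem 2.3, the law $\nu_{N,\rho}$ of the resulting state $\sigma$ satisfies the LDP with rate function $\lambda\min\{\hat I,1\}$.

Apply the test $A_\sigma$ to each of $n=\lfloor(N-N')/k\rfloor$ blocks of $k$ unused systems. Accept if at least $\theta n$ tests succeed. Return $\sigma$ after acceptance and $\tau$ otherwise. Finally, with probability $e^{-\beta N}$, overwrite the output by $\tau$. The constant $\beta>0$ is chosen below.

*The rate function.* Put
$$\varphi(a)=\theta\ln\frac\theta a+(1-\theta)\ln\frac{1-\theta}{1-a}\quad(0<a\le\theta),\qquad\varphi(a)=0\quad(\theta\le a\le1).$$
This function is continuous and satisfies
$$-\theta\ln a-\ln2\le\varphi(a)\le-\ln a.\tag{10}$$

Let $w_{N,\rho}(\sigma)$ be the conditional probability of acceptance. Cramér's theorem for the binomial distribution gives
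$$-\frac1N\ln w_{N,\rho}(\sigma)\to\frac\theta k\,\varphi(a(\rho,\sigma)).$$
The convergence is uniform, because binomial tails are monotone in $a$ and $\varphi$ is continuous on $[\min a,1]$.

There are $r'>0$ and $\theta'>\theta$ such that $a(\rho,\sigma)\ge\theta'$ for $\|\rho-\sigma\|_1\le r'$. For such pairs, rejection is exponentially unlikely by Hoeffding's inequality. On $\{\|\rho-\sigma\|_1\ge r'\}$, the function $\hat I$ has a positive lower bound. So we can choose $\beta>0$, independent of $\rho$, such that for each $\rho$ the total probability of rejection is at most $e^{-2\beta N}$ for large $N$.

The law of the output is then
$$(1-e^{-\beta N})\,w_{N,\rho}\,\nu_{N,\rho}+(1+o(1))\,e^{-\beta N}\delta_\tau.$$
By Theorem A.3, the first summand satisfies the LDP with rate function
$$\tilde I=\lambda\min\{\hat I,1\}+\frac\theta k\,\varphi\circ a.$$
Hence the scheme satisfies the LDP with $I'(\rho,\sigma)=\tilde I(\rho,\sigma)$ for $\sigma\ne\tau$, and $I'(\rho,\tau)=\min\{\tilde I(\rho,\tau),\beta\}$. This function is jointly lower semicontinuous. It vanishes exactly on the diagonal, since $\hat I$ does and $a(\sigma,\sigma)>\theta$. Thus $I'\in\mathcal E^0$.

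Finally, (9) and (10) give $\tilde I\le\lambda+I+\eta\le I+\epsilon$. Since $1-\theta^2\le2\lambda$, they also give $\tilde I\ge\theta^2(F+2\eta)-\eta\ge F$. $\square$

### 4.6 Proof of Theorem 3.3

It now suffices to exhibit suitable elements of $\mathcal P$. For a Hermitian matrix $H$, and with $x_j=s_j(\sigma)$, put
$$G_H(\rho,\sigma)=\sup_{t\in\mathbb R}\Bigl\{t\operatorname{tr}(\sigma H)+\sum_jx_j\bigl[\ln x_j-\ln s_j(e^{tH/2}\rho e^{tH/2})\bigr]\Bigr\}.\tag{11}$$
This expression is modeled on Hayashi's joint measurement of the Young frame and of the empirical distribution in a fixed basis [21].

**Lemma 4.10.** *For $0<\lambda<1$ we have $\lambda\hat I+(1-\lambda)G_H\in\mathcal P$.*

**Proof.** The function $G_H$ is a supremum of lower semicontinuous functions, and the choice $t=0$ shows $G_H\ge0$. The potential of $G_H(\cdot,\sigma)$ is $\inf_{\zeta\in\mathbb C}W(g,\zeta)$, where
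$$W(g,\zeta)=\sum_{k:\,x_k>x_{k+1}}(x_k-x_{k+1})\ln\bigl\|{\wedge^k}(e^{\zeta H/2}g)\bigr\|^2-\operatorname{Re}\zeta\,\operatorname{tr}(\sigma H)-\sum_jx_j\ln x_j.$$
Here we have used that the operator norm of the $k$-th exterior power is the product of the $k$ largest singular values. The function $W$ is psh and does not depend on $\operatorname{Im}\zeta$. By Theorem A.2, $G_H(\cdot,\sigma)$ is a profile.

Let $e_1,\dots,e_d$ be an ordered orthonormal eigenbasis of $\sigma$, and put $\xi=e_1\wedge\dots\wedge e_k$. Jensen's inequality gives
$$\bigl\|{\wedge^k}(e^{tH/2}\sqrt\sigma)\bigr\|^2\ge x_1\cdots x_k\,\langle\xi,\wedge^k(e^{tH})\xi\rangle\ge x_1\cdots x_k\exp\Bigl(t\sum_{j\le k}\langle e_j,He_j\rangle\Bigr).$$
Hence $W(\sqrt\sigma,t)\ge0$ for all $t$, and so $G_H(\sigma,\sigma)=0$. Since $\hat I\in\mathcal P$, the lemma follows. $\square$

**Proof of Theorem 3.3.** Take $H=\ln(\rho_0+\lambda\mathbb 1)$, and let $I_\lambda$ be the function from Lemma 4.10. We have $e^{-H/2}\rho_0e^{-H/2}\le\mathbb 1$, so the choices $t=-1$ and $t=0$ in (11) give
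$$I_\lambda(\rho_0,\sigma)\ge(1-\lambda)\max\Bigl\{0,\ \operatorname{tr}\sigma\bigl(\ln\sigma-\ln(\rho_0+\lambda\mathbb 1)\bigr)\Bigr\}.$$
The right hand side is continuous in $\sigma$ and increases to $S(\rho_0,\sigma)$ as $\lambda\downarrow0$. By compactness it exceeds $f$ everywhere for some $\lambda$. Then $I_\lambda$ has a minorant $F$ with $F(\rho_0,\cdot)>f$.

Proposition 4.9 with $\tau=\rho_0$ gives an $I\in\mathcal E^0$ with $I(\rho_0,\sigma)\ge f(\sigma)$ for $\sigma\ne\rho_0$. At $\sigma=\rho_0$ this inequality holds because $f(\rho_0)<0$. Since $S(\rho_0,\cdot)$ is the supremum of the permitted functions $f$, we get $\mathcal I^0\ge S$. The opposite inequality is [1, Theorem 3.3]. $\square$

## 5 Upper bounds

We now show that plurisubharmonicity is necessary. This completes the proofs of Theorems 3.1 and 3.2, and it leads to Theorem 3.4.

### 5.1 Mean value inequalities

A compactly supported probability measure $\nu$ on $\mathcal M$ is a *Jensen measure* for $g_0$ if $v(g_0)\le\int v\,d\nu$ for every psh function $v$ on $\mathcal M$. The image of the uniform measure on a circle under an entire map $\mathbb C\to\mathcal M$ is a Jensen measure for the image of the center.

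**Lemma 5.1.** *Let $I$ be the rate function of a possibly incomplete scheme, and let $u$ be the potential of $I(\cdot,\sigma)$. Then $u$ is Borel measurable, and $u(g_0)\le\int u\,d\nu$ for every Jensen measure $\nu$ for $g_0$. If $I$ is jointly lower semicontinuous, then $I\in\mathcal P$.*

**Proof.** Put $A_{N,j}=\int e^{-Nj\|\omega-\sigma\|_1}E_N(d\omega)$ and
$$v_{N,j}(g)=\frac1N\ln\operatorname{tr}\bigl((gg^*)^{\otimes N}A_{N,j}\bigr)=\frac1N\ln\bigl\|A_{N,j}^{1/2}g^{\otimes N}\bigr\|_2^2.$$
These functions are psh by (A1), and $v_{N,j}(g)\le\ln|g|^2$. For $g\ne0$, Theorem A.3 gives
$$\lim_Nv_{N,j}(g)=\ln|g|^2-\inf_\omega\bigl(I([g],\omega)+j\|\omega-\sigma\|_1\bigr).$$
As $j\to\infty$ this decreases to $u(g)$, because $I([g],\cdot)$ is lower semicontinuous. So $u$ is Borel, and two applications of Fatou's lemma give the inequality. If $I$ is jointly lower semicontinuous, then $u$ is also upper semicontinuous, and hence psh. $\square$

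**Proof of Theorem 3.1.** The rate function of a covariant scheme is invariant. So one inclusion follows from Lemma 5.1, and the other is Proposition 4.8. $\square$

**Proof of Theorem 3.2.** Proposition 4.6 shows that (a) implies (b), with the stated failure probability. Lemma 5.1 shows that (b) implies (a), and that $\mathcal E^0\subset\mathcal P$.

To get (c) from (a), apply Proposition 4.9 with $F=F_j$, $\epsilon=1/j$ and pairwise different states $\tau_j$. Each $\sigma$ equals at most one $\tau_j$, so the resulting rate functions converge to $I$ everywhere. Conversely, if (c) holds, the potentials of $I$ are pointwise limits of psh functions bounded by $\ln|g|^2$. By Fatou's lemma they satisfy the mean value inequality. They are upper semicontinuous by assumption, so (a) holds.

It remains to show that $\mathcal E^0\ne\mathcal P$. Let $\rho_j=|\psi_j\rangle\langle\psi_j|$, $j=1,2$, be different non-orthogonal pure states. With $p=\operatorname{tr}\rho\rho_j$ and $q=\operatorname{tr}\sigma\rho_j$, put
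$$I_j(\rho,\sigma)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$
Up to a constant, the potential of $I_j(\cdot,\sigma)$ is $q\ln|\rho_jg|^2+(1-q)\ln|(\mathbb 1-\rho_j)g|^2$, which is psh. Hence $I=(\hat I+I_1+I_2)/3$ belongs to $\mathcal P$. It satisfies $I(\rho_j,\sigma)=\infty$ for all $\sigma\ne\rho_j$.

Suppose that an estimation scheme has this rate function, and put $A_N=E_N(\Delta_r(\rho_1))$ with $0<r<\|\rho_1-\rho_2\|_1$. The Cauchy–Schwarz inequality gives
$$|\langle\psi_1,\psi_2\rangle|^N\le\bigl(\operatorname{tr}\rho_1^{\otimes N}(\mathbb 1-A_N)\bigr)^{1/2}+\bigl(\operatorname{tr}\rho_2^{\otimes N}A_N\bigr)^{1/2}.$$
Since $E_N$ is normalized, the large deviation upper bound applies to both terms on the right. They therefore decay faster than any exponential, which is a contradiction. $\square$

### 5.2 Proof of Theorem 3.4

We apply Lemma 5.1 to a holomorphic curve which connects purifications of $\sigma$ and $\rho$. Interpolating on a strip and differentiating at its boundary is a method familiar from recoverability bounds [19].

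*The inequality.* Let $u$ be the potential of $I(\cdot,\sigma)$. Put $\sigma_t=\rho^{it}\sigma\rho^{-it}$ and
$$g(z)=\rho^z\sigma^{1/2-z}.$$
This map is entire and bounded on vertical strips. Since $\operatorname{supp}\sigma\subset\operatorname{supp}\rho$, each $\sigma_t$ is a state, and
$$u(g(it))=-I(\sigma_t,\sigma),\qquad u(g(0))=0.$$

Let $\Pi$ be the support projection of $\sigma$. Then $g(\frac12+it)=\sqrt\rho\,U\Pi$ for a unitary $U$. The mean value inequality for the disc $\zeta\mapsto\sqrt\rho\,U(\Pi+\zeta(\mathbb 1-\Pi))$ gives
$$u\bigl(g(\tfrac12+it)\bigr)\le-I(\rho,\sigma).$$

By (A4), the image under $g$ of the harmonic measure of the strip $0<\operatorname{Re}z<1/2$ is a Jensen measure. Hence, for $0<x<1/2$,
$$u(g(x+iy))\le-2x\,I(\rho,\sigma)-\int\Omega(x,t-y)\,I(\sigma_t,\sigma)\,dt,\tag{12}$$
with the kernel $\Omega$ from (A4). On the other hand, $I\ge0$ implies, for small $x$ of either sign,
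$$u(g(x+iy))\le\ln\operatorname{tr}(\rho^{2x}\sigma^{1-2x})=-2x\,S(\rho,\sigma)+O(x^2).\tag{13}$$

The mean value of $u\circ g$ over the circle $z=re^{i\alpha}$ is at least $u(g(0))=0$. We use (12) on the right half of the circle and (13) on the left half. Integrating over $\alpha$ and dividing by $4r$, we obtain
$$I(\rho,\sigma)+\frac14\int_{-\pi/2}^{\pi/2}\!\int\frac{\Omega(r\cos\alpha,\,t-r\sin\alpha)}r\,I(\sigma_t,\sigma)\,dt\,d\alpha\le S(\rho,\sigma)+O(r).$$
For $t\ne0$, the fraction under the integral converges to $\pi\cos\alpha/\sinh^2(\pi t)$ as $r\to0$. Fatou's lemma now gives (2).

*Attainment.* If $\rho$ and $\sigma$ do not commute, the map $t\mapsto\sigma_t$ is real analytic and not constant. So $I(\sigma_t,\sigma)>0$ outside a discrete set, and (2) implies $I(\rho,\sigma)<S(\rho,\sigma)$. If they commute, evaluating (1) in a joint eigenbasis gives $\hat I(\rho,\sigma)=S(\rho,\sigma)$.

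*The constant.* Let $\rho=\operatorname{diag}(p,1-p,0,\dots,0)$ with $p/(1-p)=e^L$. Let $\sigma$ be the projection onto $\psi=(\sqrt{1-y},\sqrt y,0,\dots,0)$, where $0<y<1$. Then $S(\rho,\sigma)=yL-\ln p$, and
$$\hat I(\sigma_t,\sigma)=-\ln\langle\psi,\sigma_t\psi\rangle\ge2y(1-y)(1-\cos Lt).$$
As $L\to\infty$,
$$\frac1L\int\frac{1-\cos Lt}{\sinh^2(\pi t)}\,dt\to\int\frac{1-\cos t}{\pi^2t^2}\,dt=\frac1\pi.$$
If (2) holds for $\hat I$ with $c\pi/2$ in place of $\pi/2$, we therefore get $c\,y(1-y)\le y$. Letting $y\to0$ gives $c\le1$. $\square$

## Appendix A. Some material from complex analysis and large deviations

A function $v:\mathbb C^n\to[-\infty,\infty)$ is *plurisubharmonic* if it is upper semicontinuous and
$$v(z)\le\frac1{2\pi}\int_0^{2\pi}v(z+e^{i\alpha}z')\,d\alpha\qquad\text{for all }z,z'.$$
We allow $v\equiv-\infty$. For $n=1$ these are the subharmonic functions. The following facts are standard; see [22, 23] for (A1)–(A3).

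**(A1)** If $f$ is holomorphic with values in a finite dimensional normed space, then $\ln\|f\|$ is psh. Positive linear combinations of psh functions are psh, and so are their compositions with holomorphic maps.

**(A2)** If $Y$ is compact, $(z,y)\mapsto v_y(z)$ is upper semicontinuous, and each $v_y$ is psh, then $\max_yv_y$ is psh.

**(A3)** A psh function $v\not\equiv-\infty$ is finite almost everywhere. If $n=1$ and $v$ depends only on $\operatorname{Re}z$, it is a finite convex function of $\operatorname{Re}z$. If it depends only on $|z|$, it is a finite convex function of $\ln|z|$ for $z\ne0$.

**(A4)** (Poisson inequality for a strip.) Let $v$ be subharmonic on $\mathbb C$ and bounded above on $0\le\operatorname{Re}z\le1/2$. For $0<x<1/2$,
$$v(x+iy)\le\int\Omega(x,t-y)\,v(it)\,dt+\int\Omega(\tfrac12-x,t-y)\,v(\tfrac12+it)\,dt,$$
where
$$\Omega(x,t)=\frac{\sin2\pi x}{\cosh2\pi t-\cos2\pi x},\qquad\int\Omega(x,t)\,dt=1-2x.$$

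**Theorem A.1** [22, Theorem 4.3.4]. *The polynomial hull of a compact set $K\subset\mathbb C^n$ equals its hull with respect to psh functions. In particular, if $K=\{v\le0\}$ is compact and $v$ is psh, then for each $z\notin K$ there is a polynomial $p$ with $|p(z)|>\max_K|p|$.*

**Theorem A.2** (Kiselman's minimum principle [24]). *If $W(z,\zeta)$ is psh on $\mathbb C^n\times\mathbb C$ and independent of $\operatorname{Im}\zeta$, then $\inf_\zeta W(z,\zeta)$ is psh in $z$.*

**Theorem A.3** (Varadhan's theorem and its converse [25, Section 1.2]). *Let $\mu_N$ be finite measures on a compact metric space whose total masses tend to $1$, and let $I\ge0$ be lower semicontinuous. The $\mu_N$ satisfy the LDP with rate function $I$ if and only if*
$$\lim_N-\frac1N\ln\int e^{-Nf}\,d\mu_N=\inf(f+I)$$
*for every continuous real function $f$.*
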